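# Decompositions with two generic Toeplitz factors are canonical up to quadratic rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition with structured factors is the canonical one only if no other decomposition, structured or not, is as short. For $n\times n\times n$ tensors with Toeplitz factors, the available criteria guarantee this for $O(n)$ terms. We prove it for $R\le\frac n{28}\lfloor\frac n{200}\rfloor$ terms, when one or two factors are generic Toeplitz, Hankel or Vandermonde matrices and the others are generic. The order $n^2$ is optimal. With two Toeplitz or Hankel factors, the canonical decomposition is then computed by linear algebra, without iterations.

The main tool is a Kruskal-type theorem in which two factors are fixed and satisfy a standard rank condition of order $h$, and only the $K\times R$ third factor is generic. The classical bound $R\le K+h-2$ is replaced by a bound of order $K\min(h,K)$. With three generic Toeplitz factors we obtain only a lower bound: the border rank is $\Omega(\sqrt{nR})$ for $2n\le R\le n^2$.

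**Key words:** tensor rank, canonical decomposition, uniqueness, Toeplitz, Hankel, Vandermonde.

## 1 Motivation

A tensor model with structured factors is usually analysed within its own class: one shows that no other decomposition with the same structure fits the data. This leaves open whether the tensor has a shorter unstructured decomposition, or another one of the same length.

Comon, Sørensen and Tsigaridas [1] showed that a linear structure, such as Toeplitz, can reduce the computation of the Canonical Decomposition (CanD) to linear systems and rank-1 approximations. Their method starts from an unfolding matrix of rank $R$, so at order 3 the number $R$ of terms cannot exceed the largest dimension. Later work on Vandermonde [2] and block-Hankel [3] factors gives more relaxed conditions, for uniqueness within the structured class.

Two kinds of results compare a decomposition with all others.

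- Kruskal's criterion [4] and its successors [5, 6, 7] can be applied to given factors, but for $n\times n\times n$ tensors they stop at $R=O(n)$. Linear flattenings cannot even certify a rank above $2n-1$ [8].
- Generic criteria [9] reach $R$ of order $n^2$. They require all three factors to be generic, and say nothing about a thin set such as the Toeplitz matrices.

To our knowledge, no superlinear range was known in which a Toeplitz-structured decomposition is canonical.

We show that one generic factor is enough to reach quadratic rank, provided the other two satisfy a rank condition (Theorem 8). Generic Toeplitz, Hankel and Vandermonde factors satisfy this condition with quadratically many columns (Lemma 4). With two generic Toeplitz or Hankel factors and a generic third one, the unique CanD is therefore computable in polynomial time at a constant fraction of the largest possible rank (Theorem 10). Three Toeplitz factors leave too few parameters for this argument. A different one gives a superlinear lower bound on the rank (Theorem 12).

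## 2 Notation

The field is $\mathbb C$, and row and column indices start at 0. For matrices $A,B,C$ of sizes $I\times R$, $J\times R$, $K\times R$, with columns $\mathbf a_r,\mathbf b_r,\mathbf c_r$, we write
$$T=(A,B,C)\cdot\mathcal I=\sum_r \mathbf a_r\otimes \mathbf b_r\otimes \mathbf c_r. \tag{1}$$
The *rank* of $T$ is the least number of terms in such a sum. Its *border rank* is the least $\rho$ such that $T$ is a limit of tensors of rank at most $\rho$. We call (1) the *unique CanD* of $T$ if every decomposition with at most $R$ terms consists of these same $R$ rank-1 tensors. No structure is imposed on the competing decompositions.

A property holds *generically* if it holds outside a proper algebraic subset of the parameter space. It then also holds for almost all real parameter values.

A factor is Hankel if $A_{ir}=a_{i+r}$, and Vandermonde if $A_{ir}=\alpha_r^i$. Reversing the rows of a Toeplitz matrix makes it Hankel, so the proofs only treat the Hankel case.

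We say that $C$ has *$\kappa$ degrees of freedom per column* if its columns range independently over prescribed subspaces of $\mathbb C^K$, each of dimension at least $\kappa$. An unstructured factor has $\kappa=K$. A banded factor with $\kappa$ free entries in each column is another example.

Finally, $|\lambda|$ is the number of nonzero entries of $\lambda\in\mathbb C^R$, and
$$M(\lambda)=A\,\mathrm{Diag}(\lambda)\,B^{\mathsf T},\qquad \mathcal L=\{M(\lambda):\lambda\in\mathbb C^R\}.$$

## 3 Pairs of structured factors

**Definition 1.** *The pair $(A,B)$ has property $U(h)$ if $\operatorname{rank}M(\lambda)\ge\min(h,|\lambda|)$ for every $\lambda$.*

This is the condition $(\mathrm U_h)$ of Domanov and De Lathauwer [5], whose criteria use it with $h=R-\operatorname{rank}C+2$. It is unaffected by scaling rows or columns of either factor. Property $U(1)$ says that the matrices $\mathbf a_r\mathbf b_r^{\mathsf T}$ are independent. Property $U(2)$ adds that their multiples are the only rank-1 matrices in $\mathcal L$.

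We first exhibit a pair for which $h$ is linear and $R$ is quadratic in the dimensions. The proof is a two-dimensional version of the folded Wronskian argument of Guruswami and Kopparty [10].

**Lemma 2.** *Let $A_{ir}=2^{ir}$ and $B_{jr}=3^{jr}$. If $2h\le\min(I,J)$ and*
$$2R\le (I-2h+1)(J-2h+1),$$
*then $(A,B)$ has property $U(h)$.*

*Proof.* Any $2h$ or fewer columns of $A$, or of $B$, are independent. Hence $\operatorname{rank}M(\lambda)=|\lambda|$ when $|\lambda|\le 2h$.

Suppose that $|\lambda|>2h$ and $\operatorname{rank}M(\lambda)<h$. With $f(x)=\sum_r\lambda_rx^r$ we have $M(\lambda)_{ij}=f(2^i3^j)$. The polynomial
$$D(x)=\det\big[f(2^i3^jx)\big]_{0\le i,j<2h}$$
has degree less than $2hR$. By the Cauchy–Binet formula, it is a sum over sets $S$ of $2h$ exponents, each term being $\prod_{r\in S}\lambda_rx^r$ times two nonzero Vandermonde determinants. The $2h$ largest exponents of $f$ give the only term of top degree, so $D\neq0$.

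At $x=2^u3^v$, with $0\le u\le I-2h$ and $0\le v\le J-2h$, the matrix above is a submatrix of $M(\lambda)$, so its corank exceeds $h$. A polynomial determinant vanishes at a point to order at least the corank. These points are distinct, so $D$ has more than $h(I-2h+1)(J-2h+1)\ge2hR$ zeros, counted with multiplicity. This is a contradiction. ∎

**Lemma 3.** *If $(A,B)$ has property $U(3h)$, then every pair close enough to it has property $U(h)$.*

*Proof.* Property $U(3h)$ implies that any $3h$ or fewer columns of $A$, or of $B$, are independent.

Suppose that $(A_\nu,B_\nu)\to(A,B)$, and that $M_\nu=A_\nu\mathrm{Diag}(\lambda_\nu)B_\nu^{\mathsf T}$ has rank $k<\min(h,|\lambda_\nu|)$. Along a subsequence, we may fix $k$ and the positions $S$ of the $k$ entries of $\lambda_\nu$ of largest modulus. Let $\mu_\nu$ be $\lambda_\nu$ with these entries set to zero. Scale $\lambda_\nu$ so that $\|\mu_\nu\|_\infty=1$, and assume $\mu_\nu\to\mu\neq0$.

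The matrices $A_\nu\mathrm{Diag}(\mu_\nu)B_\nu^{\mathsf T}$ have rank at most $2k$, and so does their limit $M(\mu)$. Hence the support $S'$ of $\mu$ has at most $2k$ elements. The columns of $A_\nu$ and $B_\nu$ indexed by $S\cup S'$ thus have bounded left inverses $P_\nu,Q_\nu$, and
$$P_\nu M_\nu Q_\nu^{\mathsf T}=\mathrm{Diag}(\lambda_\nu|_{S\cup S'})+o(1).$$
The diagonal entries stay away from zero. For large $\nu$ this matrix is therefore invertible, of size greater than $k$, a contradiction. ∎

**Lemma 4.** *Let each of $A,B$ be Toeplitz, Hankel, Vandermonde or unstructured. If $6h\le\min(I,J)$ and $2R\le(I-6h+1)(J-6h+1)$, then $U(h)$ holds generically.*

*Proof.* Bluestein's chirp $a_t=p^{t(t-1)/2}$ satisfies
$$a_{i+r}=a_i\,a_r\,p^{ir}. \tag{2}$$
Up to scaling and row reversal, each family therefore contains the pair of Lemma 2, which has property $U(3h)$. By Lemma 3, $U(h)$ holds on a Euclidean open set of parameters. The set where it holds is constructible, so it contains a nonempty Zariski open set. ∎

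The next lemma will allow us to compress the first two modes.

**Lemma 5.** *Let $(A,B)$ have property $U(5g)$ for an integer $g\ge1$, and put $n'=9g+\lceil R/g\rceil$. Then $(PA,QB)$ has property $U(3g)$ for a Zariski dense set of pairs $(P,Q)$ of matrices with $n'$ rows.*

*Proof.* We show that for $h\in\{5g,4g\}$, multiplying one factor by a generic $P$ turns $U(h)$ into $U(h-g)$. Applying this to each factor in turn proves the lemma.

Fix $\lambda$ with $|\lambda|=s\ge1$. Put $\rho=\operatorname{rank}M(\lambda)$ and $t=\min(s,h-g)\le\rho$. The matrices $P$ with $\operatorname{rank}PM(\lambda)<t$ form a set of codimension $(\rho-t+1)(n'-t+1)$.

If $s\le h$, this codimension exceeds $n'-4g\ge s$. If $s>h$, it exceeds $g(n'-4g)\ge R\ge s$. Up to scale, the vectors with $|\lambda|=s$ form a set of dimension $s-1$. A generic $P$ thus avoids all these bad sets at once. ∎

## 4 Uniqueness when a single factor is generic

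The first two factors of a competing decomposition span a space of matrices $\mathcal L'$ that contains the $K$ slices of $T$. If $\mathcal L'$ misses $m$ dimensions of $\mathcal L$, this imposes $mK$ conditions on an unstructured $C$.

A naive count allows about $R(I+J)$ parameters for $\mathcal L'$, which is useless when $m$ is small. The main step is to show that the true number is proportional to $m$.

**Lemma 6.** *Let $(A,B)$ have property $U(3g)$, where $g\ge1$ is an integer and $3g\le\min(I,J)$. Let $\mathcal M\supseteq\mathcal L$ be a space of matrices with $\dim\mathcal M/\mathcal L\le m$. Let $\Sigma_1,\dots,\Sigma_N\subseteq\mathcal M$ be irreducible closed cones of matrices of rank at most 1, not necessarily distinct, with $\dim\Sigma_s=1+e_s$. If some choice of points $q_s\in\Sigma_s$ is linearly independent, then*
$$\sum_s e_s\le 4m\,(I+J+N/g).$$

*Proof.* For $k<3g$, the matrices of rank at most $k$ in $\mathcal L$ have $|\lambda|\le k$, so they form a set of dimension at most $k$. Cutting a closed cone by $m$ linear hyperplanes lowers its dimension by at most $m$. Hence
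$$\dim\{X\in\mathcal M:\operatorname{rank}X\le k\}\le k+m\qquad(k<3g). \tag{3}$$
In particular $e_s\le m$, which settles the case $N<3g$. Assume from now on that $N\ge3g$.

Independence is an open condition, so we may take each $q_s=x_sy_s^{\mathsf T}$ to be a smooth point of $\Sigma_s$. Let $\mathcal T_s$ be the tangent space there. It contains $q_s$. Inequality (3) has two consequences.

**(a)** A subspace of dimension $k<3g$ contains $x_s$ for at most $k+m$ indices $s$, and likewise for the $y_s$. Indeed, the corresponding $q_s$ are independent, and their span consists of matrices of rank at most $k$.

**(b)** If $G$ is a set of $g$ indices, then $\dim\sum_{s\in G}\mathcal T_s\le g+m$. Indeed, as in Terracini's lemma, this sum is the image of the differential of the addition map on $\prod_{s\in G}\Sigma_s$. The values of that map are matrices of $\mathcal M$ of rank at most $g$.

Every element of $\mathcal T_s$ has the form $\dot x\,y_s^{\mathsf T}+x_s\dot y^{\mathsf T}$. Let $X_s\ni x_s$ and $Y_s\ni y_s$ be the spaces of all vectors $\dot x$ and $\dot y$ that occur, with dimensions $1+\xi_s$ and $1+\eta_s$. The natural map $\mathcal T_s\to X_s/\mathbb Cx_s\oplus Y_s/\mathbb Cy_s$ has kernel $\mathbb Cq_s$, so $e_s\le\xi_s+\eta_s$. We now bound $\sum\eta_s$.

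For a set $G$ of $g$ indices, put
$$H=\operatorname{span}\{y_s:s\in G\},\qquad \delta_s=\dim (Y_s+H)/H.$$
The quotient map onto $\mathbb C^I\otimes(\mathbb C^J/H)$ kills the $g$ independent matrices $q_s$, $s\in G$. For $s\in G$, it sends $\mathcal T_s$ onto $x_s\otimes (Y_s+H)/H$. By (b), these images span a space of dimension at most $m$.

Call $s\in G$ *dependent* if $x_s$ lies in the span of the other $x_t$, $t\in G$. The vectors $x_s$ with the remaining indices in $G$ are independent, so their images form a direct sum. Therefore
$$\sum_{s\in G}\delta_s\le m+J\cdot\#\{\text{dependent }s\in G\}. \tag{4}$$

Draw $G$ uniformly at random, one index at a time. At every draw, more than $2N/3$ indices are still available.

For the right side of (4), condition on the first $g-1$ indices. By (a), at most $m$ further indices have $x_s$ in the span already obtained. The last index is thus dependent with probability at most $3m/(2N)$. By symmetry, the expected number of dependent indices is at most $3gm/(2N)$.

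For the left side, condition on $s\in G$, and add the other $g-1$ vectors $y_t$ to $Y_s$ one at a time. Let $F$ count the steps at which the dimension fails to increase. Then $\dim(Y_s+H)=\eta_s+g-F$ and $\dim H\le g$, so $\delta_s\ge\eta_s-F$. There are two cases.

- If $\eta_s\ge2g$, then $F\le\eta_s/2$.
- If $\eta_s<2g$, the space obtained after $i\le g-2$ steps has dimension at most $1+\eta_s+i<3g$. It contains the $1+i$ vectors already drawn, so by (a) it contains at most $\eta_s+m$ others. Hence $\mathbb EF\le 3g(\eta_s+m)/(2N)\le\eta_s/2+3gm/(2N)$.

Taking expectations in (4) gives
$$\frac gN\sum_s\Big(\frac{\eta_s}2-\frac{3gm}{2N}\Big)\le m+\frac{3gmJ}{2N},$$
that is, $\sum\eta_s\le m(2N/g+3J+3g)$. In the same way, $\sum\xi_s\le m(2N/g+3I+3g)$. Adding the two bounds and using $6g\le I+J$ completes the proof. ∎

**Proposition 7.** *Let $(A,B)$ have property $U(3g)$, where $g\ge1$ is an integer and $3g\le\min(I,J)$. Let $C$ be generic with $\kappa$ degrees of freedom per column. If*
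$$\kappa\ge5(I+J)+4R/g,$$
*then (1) is the unique CanD of $T$.*

*Proof.* For $N\le R$ and $m\ge1$, let $Z_{N,m}$ be the set of $N$-tuples of independent rank-1 matrices, each taken up to scale, whose span $\mathcal L'$ satisfies $\dim(\mathcal L\cap\mathcal L')=R-m$. This set is constructible, and we bound its dimension.

For such a tuple, the space $\mathcal M=\mathcal L+\mathcal L'$ is spanned by $\mathcal L$ and $N-R+m\le m$ members of the tuple. There are finitely many choices for the positions of these members, and they depend on at most $m(I+J-2)$ parameters.

Once they are fixed, so is $\mathcal M$. The tuple then lies in one of finitely many products of irreducible components of the cone of matrices of rank at most 1 in $\mathcal M$. Lemma 6 applies to every such product that contains an independent tuple. Hence
$$\dim Z_{N,m}\le m(I+J-2)+4m(I+J+R/g)<m\kappa. \tag{5}$$

The $k$th slice of $T$ is $M(\lambda)$, where $\lambda$ is the $k$th row of $C$, and the map $\lambda\mapsto M(\lambda)$ is injective. For a fixed tuple in $Z_{N,m}$, the slices all lie in $\mathcal L'$ only if the rows of $C$ lie in a fixed subspace of codimension $m$. In that case some $m$ columns of $C$ are determined by the others, which is a condition of codimension at least $m\kappa$. By (5), a generic $C$ satisfies it for no tuple in any $Z_{N,m}$.

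Now take a shortest decomposition $T=\sum_{s=1}^Nx_s\otimes y_s\otimes z_s$, so that $N\le R$. The matrices $x_sy_s^{\mathsf T}$ are independent, since otherwise one term could be absorbed into the others. Their span $\mathcal L'$ contains the slices of $T$. By the previous paragraph, $\mathcal L\subseteq\mathcal L'$, so $N=R$ and $\mathcal L'=\mathcal L$.

By $U(2)$, the matrices $x_sy_s^{\mathsf T}$ are the $\mathbf a_r\mathbf b_r^{\mathsf T}$, up to order and scale. Their independence then determines the third factor. ∎

The dimensions $I$ and $J$ can now be removed from the condition.

**Theorem 8.** *Let $(A,B)$ be any pair with property $U(h)$, and let $C$ be generic with $\kappa$ degrees of freedom per column. If*
$$R\le\frac{\kappa}{28}\left\lfloor\min\Big(\frac h5,\frac{\kappa}{200}\Big)\right\rfloor, \tag{6}$$
*then $T$ has rank $R$, and (1) is its unique CanD.*

*Proof.* Let $g\ge1$ be the integer part in (6), and define $n'$ as in Lemma 5. Then
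$$10n'+4R/g\le100g+14R/g\le\kappa.$$
Proposition 7 therefore applies to $(PA,QB,C)$ for every pair $(P,Q)$ given by Lemma 5.

These pairs are dense, so the linear maps $X\mapsto PXQ^{\mathsf T}$ have no common nonzero null vector. The same is then true of finitely many of them, which we fix. For generic $C$, the conclusion of Proposition 7 holds for all the fixed pairs, and the columns of $C$ are pairwise non-proportional.

Let $T=\sum_sx_s\otimes y_s\otimes z_s$ have at most $R$ terms. Compressing with one fixed pair shows that there are exactly $R$ terms, and that $z_r=\mathbf c_r$ after reordering and rescaling. As the $\mathbf c_r$ are pairwise non-proportional, all fixed pairs match the terms in this same order. Thus
$$P(x_ry_r^{\mathsf T}-\mathbf a_r\mathbf b_r^{\mathsf T})Q^{\mathsf T}=0$$
for all of them, and $x_ry_r^{\mathsf T}=\mathbf a_r\mathbf b_r^{\mathsf T}$. ∎

## 5 Non-iterative solution

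When two factors are Hankel, shifting both indices produces additional slices. The null space argument below is that of the subspace method of Moulines et al. [11], and related algorithms for block-Hankel factors are given in [3]. What we need is an explicit range in which it succeeds generically.

**Proposition 9.** *Let $A,B$ be generic Toeplitz or Hankel matrices, and let $C$ be generic and unstructured. Suppose that, for some integer $1\le L\le\min(I,J)-2$,*
$$2\le R\le\min\{(K-1)L+1,\ (I-L)(J-L)-L\}. \tag{7}$$
*Given $T$ and $R$, the three factors are obtained, up to scalar multiples, by solving three linear systems and factoring rank-1 matrices. The number of arithmetic operations is polynomial in $I,J,K$.*

*Proof.* Write $A_{ir}=a_{i+r}$, $B_{jr}=b_{j+r}$ and $c_k(z)=\sum_rC_{kr}z^r$. Form the matrix
$$\widetilde T_{(i,j),(k,\ell)}=T_{i+\ell,\,j+\ell,\,k},\qquad i<I-L,\quad j<J-L,\quad 0\le\ell\le L.$$
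Then $\widetilde T=WS$. Here $W_{(i,j),t}=a_{i+t}b_{j+t}$ for $0\le t<R+L$, and column $(k,\ell)$ of $S$ lists the coefficients of $z^\ell c_k(z)$.

For the chirps (2) with bases 2 and 3, $W$ is a scaled version of the matrix $[(2^i3^j)^t]$. The nodes $2^i3^j$ are distinct, and by (7) there are at least $R+L$ of them. So $W$ generically has full column rank, and
$$\ker\widetilde T=\ker S=\Big\{(u_k):\deg u_k\le L,\ \sum_ku_kc_k=0\Big\}.$$

By (7), we can choose $0=d_0\le\dots\le d_{K-1}=R-1$ with gaps at most $L$. For $c_k=z^{d_k}$, the matrix $S$ has full row rank. Its null space contains the $K-1$ vectors $\mathbf e_{k+1}-z^{d_{k+1}-d_k}\mathbf e_k$, whose values at $z=1$ are independent. Full row rank of $S$, together with the existence of $K-1$ null vectors independent at $z=1$, is an open condition. It therefore holds for generic $C$.

Compute $\ker\widetilde T$, and solve
$$\sum_ku_kc_k'=0\quad\text{for all }u\in\ker\widetilde T,\qquad \deg c'_k<R.$$
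These equations have rank $K-1$ over $\mathbb C(z)$, so $c'=fc$ for a rational function $f$. Generic $c_k$ are coprime and of degree $R-1$, so $f$ is constant. This gives $C$, and hence $S$, up to a scalar.

Finally, solve $\widetilde T=WS$ for $W$. Column $t$ of $W$ is the rank-1 matrix $[a_{i+t}b_{j+t}]_{i,j}$, of size at least $2\times2$. These matrices give all the ratios $a_{t+1}/a_t$ and $b_{t+1}/b_t$, and one entry fixes the remaining scale. ∎

For $I=J=K=n$, condition (7) allows $R$ up to $\big(\frac{3-\sqrt5}2-o(1)\big)n^2$. Proposition 9 alone does not say that its output is canonical. That conclusion comes from Theorem 8, in a smaller range.

**Theorem 10.** *Let $n=\min(I,J,K)$ and $2\le R\le\frac n{28}\lfloor\frac n{200}\rfloor$. Let each of $A,B$ be Toeplitz, Hankel, Vandermonde or unstructured, and let $C$ be unstructured. For generic parameters, $T$ has rank $R$ and (1) is its unique CanD. If $A$ and $B$ are both Toeplitz or Hankel, this CanD is computed by the algorithm of Proposition 9.*

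*Proof.* Put $h=5\lfloor n/200\rfloor$. Then $6h\le0.15\,n$ and $2R\le(0.85\,n)^2$, so Lemma 4 gives $U(h)$ for generic $(A,B)$. For each such pair, Theorem 8 applies with $\kappa=K$. The parameters for which (1) is the unique CanD thus form a dense constructible set, which contains a nonempty Zariski open set. Since $n\ge200$, condition (7) holds with $L=\lfloor n/2\rfloor$. ∎

## 6 Three Toeplitz factors

Three Toeplitz factors of size $n\times R$ have only $3(R+n-1)$ parameters, while a single unstructured term has about $3n$. A direct comparison of dimensions then gives no superlinear bound for $R\le n^2$.

We instead differentiate a decomposition with respect to the parameters, and apply the local lemma for subspaces of Ambainis, Kempe and Sattath [12], whose short proof is included. A square-root bound of similar shape is known for a restricted notion of rank of the convolution tensor [13].

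**Proposition 11.** *Let $\Omega$ be a set of cells of an $n\times n\times n$ array. Suppose that two distinct cells agree in at most one coordinate, and that every slice contains at most $\Delta$ cells. Then a generic tensor supported on $\Omega$ has border rank at least $|\Omega|/(50\sqrt\Delta)$.*

*Proof.* Let $\rho$ be the generic border rank, and let $e_\omega$ be the basis tensor of cell $\omega$.

*Step 1: differentiation.* Let $\mathbb K$ be the algebraic closure of $\mathbb C(t_\omega:\omega\in\Omega)$. The tensor $\sum t_\omega e_\omega$ satisfies all polynomial equations of the tensors of rank at most $\rho$. Over an algebraically closed field, Alder's theorem [14, Ch. 20] states that such a tensor admits an identity
$$\sum_{r=1}^\rho x_r\otimes y_r\otimes z_r=\sum_\omega t_\omega e_\omega+O(\varepsilon).$$
The vectors have entries in $\mathbb K[\varepsilon,\varepsilon^{-1}]$, and the remainder has entries in $\varepsilon\mathbb K[\varepsilon]$.

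Over $\mathbb F=\mathbb K(\varepsilon)$, let $V_{12},V_{13},V_{23}$ be the spans of the $x_r\otimes y_r$, the $x_r\otimes z_r$ and the $y_r\otimes z_r$. Each has dimension at most $\rho$. The derivation $\partial/\partial t_\omega$ extends to $\mathbb K$, and acts coefficientwise in $\varepsilon$. By the product rule,
$$e_\omega+O(\varepsilon)\in V_{12}\otimes\mathbb F^n+V_{13}\otimes\mathbb F^n+V_{23}\otimes\mathbb F^n, \tag{8}$$
where $\mathbb F^n$ occupies the missing mode in each term.

*Step 2: the local lemma.* Put $p=1/(2\sqrt\Delta)$. Pad all vectors with zeros to a large dimension $N$, and let $d=\lfloor pN\rfloor$. Consider $\mathcal H=(\mathbb F^N)^{\otimes3d}$, with $d$ positions assigned to each mode.

For a pair $\sigma$ of positions in distinct modes $i<j$, let $X_\sigma\subseteq\mathcal H$ be $V_{ij}$ on these two positions, tensored with the full space elsewhere. For a set $E$ of such pairs, let $\nu(E)$ be the codimension of $\sum_{\sigma\in E}X_\sigma$, divided by $\dim\mathcal H$.

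Put $\theta=2\rho/N^2$, and take $N$ so large that $\theta<1$ and $(1-\theta)^{4d}\ge1/2$. We claim that
$$\nu(E\cup\{\sigma\})\ge(1-\theta)\,\nu(E).$$
We use induction on $|E|$. Let $E_0$ consist of the pairs of $E$ disjoint from $\sigma$. At most $4d$ pairs meet $\sigma$, so the induction hypothesis gives $\nu(E)\ge\nu(E_0)/2$. Then
$$\nu(E)-\nu(E\cup\{\sigma\})\le\nu(E_0)-\nu(E_0\cup\{\sigma\})\le\frac{\rho}{N^2}\,\nu(E_0)\le\theta\,\nu(E).$$
The first inequality holds because adding $X_\sigma$ to a larger space increases the dimension by no more. The second holds because $\sigma$ and $E_0$ involve disjoint tensor factors.

This proves the claim. For the set $E^*$ of all $3d^2$ pairs, we get $\nu(E^*)\ge(1-\theta)^{3d^2}$, which tends to $e^{-6\rho p^2}$ as $N\to\infty$.

*Step 3: counting basis vectors.* Basis vectors of $\mathcal H$ are words of length $3d$. Say that a word contains $\omega$ if the three coordinates of $\omega$ occur in positions of the respective modes. By (8), each word containing a cell of $\Omega$ lies in $\sum_\sigma X_\sigma$ up to $O(\varepsilon)$. These perturbed words are independent over $\mathbb F$, because they are independent at $\varepsilon=0$. So $\nu(E^*)$ is at most the probability that a uniform word contains no cell of $\Omega$.

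As $N\to\infty$, the occurrences of the $3n$ original indices become independent events of probability $\tau=1-e^{-p}\in[3p/4,p]$. Janson's inequality [15, Ch. 8] bounds the probability that no cell occurs by $e^{-\mu+\delta}$. Here $\mu=|\Omega|\tau^3$ is the expected number of cells that occur, and $\delta$ is the expected number of unordered intersecting pairs of cells that both occur. We have $\delta\le\frac32|\Omega|\Delta\tau^5\le\frac38\mu$. Therefore
$$6\rho p^2\ge\tfrac58|\Omega|(3p/4)^3,$$
which gives $\rho\ge|\Omega|/(50\sqrt\Delta)$. ∎

**Theorem 12.** *There is an absolute constant $c>0$ such that, for $2n\le R\le n^2$ and generic Toeplitz or Hankel matrices $A,B,C$ of size $n\times R$, tensor (1) has border rank at least $c\sqrt{nR}$. The same holds under the constraint $A=B=C$.*

*Proof.* Having border rank at most $\rho$ is a closed condition, so it suffices to find one example with $A=B=C$ Hankel. We may assume $n\ge30$. Put $N=\lfloor n/3\rfloor$, $m=\lfloor N/5\rfloor$ and $S=\lfloor R/(2n)\rfloor$.

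Let the sequence $a$ consist of $S$ signals $f_s$ of length $N$, starting at positions $2ns+n$ for $0\le s<S$, with zeros elsewhere. Every window of length $n$ that meets a signal is a column of $A$, and no window meets two signals. Extending each $f_s$ by zero, we obtain
$$T_{ijk}=\sum_s\sum_tf_s(t)\,f_s(t+j-i)\,f_s(t+k-i).$$
Let $\zeta$ be a primitive $N$th root of unity, and $\hat f(\alpha)=\sum_tf(t)\zeta^{\alpha t}$. Summing first over $j,k$ and then over $i$ gives
$$\frac1N\sum_{i=N}^{2N-1}\sum_{j,k=0}^{3N-1}\zeta^{\alpha i+\beta j+\gamma k}\,T_{ijk}=\mathbf 1_{\alpha+\beta+\gamma\equiv0\ (\mathrm{mod}\ N)}\sum_s\hat f_s(\alpha)\hat f_s(\beta)\hat f_s(\gamma).$$

Keep only the frequencies $\alpha=u$, $\beta=m+v$ and $\gamma=N-m-w$, with $0\le u,v<m$ and $0\le w<2m$. These three ranges are disjoint, so the values of $\hat f_s$ on them can be chosen independently. Set $\hat f_s(\gamma)=1$ on the third range. Multilinear transforms of our tensors then include every tensor
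$$\sum_{u,v}G_{uv}\;\mathbf e_u\otimes \mathbf e_v\otimes \mathbf e_{u+v},\qquad\operatorname{rank}G\le S.$$

Put $D=\min(S,\lfloor m/2\rfloor)$ and $q=\lfloor m/(2D)\rfloor$. Keep the indices $u=2Du_1+u_0$ and $v=2Dv_1+v_0$ with $0\le u_0,v_0<D$ and $0\le u_1,v_1<q$. Write $w=2Dw_1+w_0$ with $0\le w_0<2D$. No carry occurs in $w=u+v$.

Following Strassen's use of quadratic weights [14, Ch. 15], scale the three modes by $\varepsilon^{2u_1^2}$, $\varepsilon^{2v_1^2}$ and $\varepsilon^{-w_1^2}$. Each nonzero entry is multiplied by $\varepsilon^{(u_1-v_1)^2}$. As $\varepsilon\to0$, only the $qD^2$ cells with $u_1=v_1$ and $w=u+v$ survive.

These cells can be given arbitrary values. Indeed, it suffices to let $G_{uv}$ depend only on $(u,v_0)$, and then $\operatorname{rank}G\le D\le S$. They satisfy the assumptions of Proposition 11 with $\Delta=D$.

Neither multilinear transforms nor limits increase border rank. Some member of our family thus has border rank at least $qD^{3/2}/50\ge m\sqrt D/200$. Since $m=\Omega(n)$ and $D=\Omega(R/n)$, the result follows. ∎

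## 7 Examples

### 7.1 Two fixed factors

Let $T_{ijk}=f_k(2^i3^j)$ be a $200\times200\times3600$ tensor, where the $f_k$ are generic polynomials of degree less than 6000. Lemma 2 gives $U(45)$, and Proposition 7 applies with $g=15$. So $T$ has rank exactly 6000 and a unique CanD. In this format, the condition $U(R-K+2)$ cannot hold beyond $R=3798$.

### 7.2 Sharpness of the orders of magnitude

An $n\times n\times n$ tensor has rank at most $n^2$, so Theorem 10 is optimal up to a constant for cubic formats.

The product $Kh$ in Theorem 8 is also optimal up to a constant when $h\le K=\kappa$. With $I=2h$ and $J=2R+2h$, Lemma 2 gives $U(h)$ for any $R$, whereas every tensor of this format has rank at most $IK=2hK$.

### 7.3 Generic weights

Landsberg and Michałek [16] consider tensors supported on $\lceil3n^2/4\rceil$ cells of a plane $i+j+k=0$. For large $n$, they prove border rank at least $2.02\,n$ for an explicit choice of weights. For generic weights, Proposition 11 gives $\frac3{200}n^{3/2}$.

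It also gives border rank at least $N^{5/2}/50$ for the weighted product $\sum_jw_{ijk}X_{ij}Y_{jk}$ of $N\times N$ matrices with generic $w$. The unweighted product has rank $O(N^{2.38})$ [14]. These generic bounds do not provide explicit tensors in the sense of [8, 16].

### 7.4 Concluding remarks

The constants have not been optimized. For cubic formats, Theorem 10 passes Kruskal's range only when $n$ is several thousand. The uniqueness results concern exact data and rank, not border rank, and we have not analysed sensitivity to noise.

With one Toeplitz factor, Theorem 10 proves uniqueness but gives no efficient algorithm. With three, Theorem 12 gives a lower bound but does not determine the rank.
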